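# Maximum Likelihood for Log-Concave Distributions Is Nearly Minimax on Every Finite Point Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** A probability mass function on a finite set $S\subset\mathbb R^d$ is log-concave if its logarithm extends to a concave function on $\mathbb R^d$. We prove that, for every $S$ and every sample size $n\ge2$, the worst-case squared Hellinger risk of the maximum likelihood estimator over this class is at most $Cd\log(n|S|)\log^4n$ times the minimax risk, with $C$ a universal constant. Nothing is assumed about the geometry of $S$, and the proof computes neither risk. We also bound both risks through the probability that a new observation falls outside the convex hull of the sample. The comparison extends to any $\sigma$-finite base measure, with $\log(n|S|)$ replaced by a bound on the range of the true and fitted log-densities. For Lebesgue measure and $n>d$, the log-concave density estimator is within a factor $Cd^2\log^5n$ of minimax.

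*Key words and phrases:* Bracketing, irregular designs, log-concave, maximum likelihood estimation, minimax risk, shape-constrained methods.

## 1. Introduction

### 1.1. Log-concave estimation and its sample space

Jankowski and Tian (2018) call a probability mass function (PMF) on $\mathbb Z^d$ log-concave when its logarithm has a closed concave extension to $\mathbb R^d$. They study the computation and consistency of the maximum likelihood estimator (MLE), following the univariate work of Balabdaoui et al. (2013). In their Remark 2 they conjecture that the approach also applies to structures less regular than a lattice. The definition carries over at once. The question is whether the MLE remains a good estimator.

For densities on $\mathbb R^d$, the MLE of Cule, Samworth and Stewart (2010) is minimax in Hellinger distance, up to logarithms, in each fixed dimension. Kim and Samworth (2016) proved this for $d\le3$. For $d\ge4$ the entropy integral diverges polynomially, and in that regime maximum likelihood can be suboptimal (Birgé and Massart (1993)). Kur, Dagan and Rakhlin (2019) nevertheless proved near-optimality, building on Carpenter et al. (2018); see also Han (2021).

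These proofs compute an upper and a lower bound separately and find that the exponents agree. They rely on the metric entropy of convex sets or functions under Lebesgue measure, and their constants depend on $d$. For an irregular point set there is no such calculation to appeal to: the minimax risk depends on the fine structure of the set (Remark 2).

### 1.2. Optimality without a rate

We show that the MLE is nearly minimax on every finite point set, in every dimension (Theorem 1). The loss is linear in $d$ and polylogarithmic in $n$ and $|S|$. To our knowledge, no comparison with the minimax risk was previously available for irregular sets, or for lattices with $d\ge2$. Theorem 2 relates the risk to convex hulls of random samples. Theorem 3 treats general base measures and some misspecified models.

The proof runs the usual argument backwards, using the minimax risk to bound the complexity of the class. It has three steps.

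1. If many thin caps can be cut from a convex set, then estimation is hard. So the minimax risk bounds the total mass of such caps.
2. A greedy algorithm converts this into a bracketing bound for all closed convex sets, under an arbitrary probability measure.
3. A concave function clipped to $[0,1]$ is the midpoint of two functions of the same kind, and repeated splitting ends at indicators of convex sets. We can therefore chain using one net at every stage, and no entropy integral appears.

Several ingredients come from elsewhere. Sets of thin caps, or wet parts, go back to Bárány and Larman (1988); Bárány et al. (2020) treat arbitrary measures, and Pafis (2026) log-concave ones. The halfspace containers of Lemma 4 are due to Braverman et al. (2019). The random selection in Lemma 1 is the unique coverage argument of Demaine et al. (2008), and the greedy encoding is in the spirit of Kleitman and Winston (1982). The reduction to level sets in Theorem 2 follows Carpenter et al. (2018) and Kur, Dagan and Rakhlin (2019). Truncating the log-likelihood ratio from below is a device of Wong and Shen (1995).

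Section 2 defines the class and gives its complexity bounds. Section 3 treats finite sets and Section 4 general measures. The proofs are in the appendices. Throughout, $c$ and $C$ denote positive universal constants, which may change from line to line and never depend on $d$.

## 2. Log-Concavity on Irregular Structures

A concave function will mean an upper semicontinuous concave function with values in $[-\infty,\infty)$.

**Definition 1.** *Let $\mu$ be a $\sigma$-finite Borel measure on $\mathbb R^d$. The class $\mathcal P(\mu)$ consists of the probability distributions having a $\mu$-density $e^\varphi$ with $\varphi$ concave on $\mathbb R^d$. If $\mu$ is counting measure on $S$, we write $\mathcal P(S)$.*

We identify a distribution $P$ with its density $p$, and write $Pf=\int f\,dP$. For closed convex $K$ with $P(K)>0$, let $P_K$ be $P$ conditioned on $K$.

**Remark 1** (Special cases). Taking $S=\mathbb Z^d$ gives the class of Jankowski and Tian (2018), and Lebesgue measure gives the log-concave densities. Poisson and binomial base measures give the ultra-log-concave distributions; see Marsiglietti and Melbourne (2020).

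### 2.1. The minimax risk

Let $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2d\mu$, and define
$$M_n(\mu)=\inf_{\widetilde Q}\ \sup_{Q\in\mathcal P(\mu)}E_Q\,h^2(\widetilde Q,Q),$$
where the infimum is over all estimators based on $n$ independent observations from $Q$. For counting measure on $S$ we write $M_n(S)$.

**Remark 2** (Sensitivity to the point set). Let $d,N\ge2$. In the grid $\{1,\dots,N\}^d$, move each point $(y,1)$ to $(y,1+\epsilon|y|^2)$. For every sufficiently small $\epsilon>0$, all PMFs on these $N^{d-1}$ points are log-concave on the new set $S$. Hence $M_n(S)\ge c$ for all $n\le N^{d-1}$.

A probability measure $P$ can itself serve as a base measure. We measure its complexity by
$$D_n(P)=1+\sup_K\ \min\{m\,M_m(P_K):\ m\in\mathbb N,\ nP(K)\le m\le n\},$$
where $K$ ranges over closed convex sets with $P(K)>0$. Allowing $m<n$ discounts difficult subsets of small probability. If $P\in\mathcal P(\mu)$, then $\mathcal P(P_K)\subset\mathcal P(P)\subset\mathcal P(\mu)$, since sums of concave functions are concave. Taking $m=n$ gives
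$$D_n(P)\le1+nM_n(P)\le1+nM_n(\mu).\tag{2.1}$$

### 2.2. Properties

In this subsection $P$ is any Borel probability measure on $\mathbb R^d$, $\|\cdot\|$ is the $L_2(P)$ norm, and $n\ge\max(8,d)$. A *cap* is an open set with convex complement.

**Definition 2.** *Let $m,D\ge1$. We say that $P$ satisfies $W(m,D)$ if, for every closed convex $K$, every $s\ge1/m$ and all caps $U_1,\dots,U_J$ with $\max_jP(K\cap U_j)\le s$,*
$$P\Big(K\cap\bigcup_jU_j\Big)\le Ds\log(2J).$$

**Lemma 1.** *$P$ satisfies $W(n,CD_n(P))$.*

**Lemma 2.** *Let $K$ be closed and convex. The functions $f1_K$, with $f:K\to[0,1]$ concave, can be covered in $L_2(P)$ by $\exp\{CD_n(P)\log n\}$ balls of radius $C\{D_n(P)/n\}^{1/2}$.*

The next result takes the place of the classical entropy bounds for convex bodies.

**Proposition 1.** *Suppose that $P$ satisfies $W(m,D)$, with $1\le m\le n$. There is a family of at most $\exp(CDd\log^3n)$ pairs $(B^-,B^+)$ of Borel sets, with $B^-$ closed and convex and*
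$$P(B^+\setminus B^-)\le CDd\,m^{-1}\log n,$$
*such that every closed convex set $B$ satisfies $B^-\subset B\subset B^+$ for one of these pairs.*

Write $[t]=\min\{1,\max(0,t)\}$. Let $\mathcal G$ be the class of functions $[\varphi_1\vee\varphi_2]$ with $\varphi_1,\varphi_2$ concave, and put
$$\Delta=\frac{D_n(P)\,d\log^3n}{n}.$$

**Proposition 2.** *Let $\mathbb P_n$ be the empirical measure of $n$ independent observations from a distribution $P_0\le\kappa P$. With probability at least $1-1/n$, for all $g,g'\in\mathcal G$,*
$$|(\mathbb P_n-P_0)(g-g')|\le C\sqrt{\kappa\Delta}\,\|g-g'\|+C\kappa\Delta\log n.$$

## 3. Maximum Likelihood Estimation

Let $S\subset\mathbb R^d$ be finite, and let $X_1,\dots,X_n$ be independent with PMF $p\in\mathcal P(S)$. A PMF $q$ belongs to $\mathcal P(S)$ exactly when $q(z)\ge\prod_iq(z_i)^{\lambda_i}$ for every convex combination $z=\sum_i\lambda_iz_i$ with $z,z_i\in S$. The class is therefore compact, and there is a maximizer
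$$\widehat p_n\in\operatorname*{argmax}_{q\in\mathcal P(S)}\sum_{i=1}^n\log q(X_i).$$
It vanishes outside the convex hull of the data, since otherwise conditioning on the hull would raise the likelihood.

Our main result follows.

**Theorem 1.** *For every $d\ge1$, every finite $S\subset\mathbb R^d$, every $n\ge2$ and every $P\in\mathcal P(S)$ with PMF $p$,*
$$E\,h^2(\widehat p_n,p)\le Cd\,\log(n|S|)\,\log^4n\ M_n(P).$$
*In particular,*
$$M_n(S)\le\sup_{p\in\mathcal P(S)}E\,h^2(\widehat p_n,p)\le Cd\,\log(n|S|)\,\log^4n\ M_n(S).$$

**Remark 3** (Adaptation). Suppose that a subclass $\mathcal Q\subset\mathcal P(S)$ is closed under multiplication by log-concave functions followed by renormalization. Then $\mathcal P(P)\subset\mathcal Q$ for each $P\in\mathcal Q$. So the same estimator, with no knowledge of $\mathcal Q$, is minimax over $\mathcal Q$ up to the factor in Theorem 1. Examples are the PMFs supported in a given convex set, and those that are log-concave relative to a given member of $\mathcal P(S)$.

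Theorem 1 does not say how large the risk is. For this purpose, let
$$v_m=\sup_{p\in\mathcal P(S)}\Pr\big\{X_{m+1}\notin\operatorname{conv}(X_1,\dots,X_m)\big\}.$$

**Theorem 2.** *For every finite $S\subset\mathbb R^d$ with $|S|\ge2$, and every $n\ge2$,*
$$\frac{v_n}2\le\sup_{p\in\mathcal P(S)}E\,h^2(\widehat p_n,p)\le Cd\,\log(n|S|)\,\log^3n\ \max_{1\le m\le n}\sqrt{\frac mn}\;v_m.$$

Suppose that $v_m$ decays no faster than $m^{-1/2}$, in the sense that the maximum is of order $v_n$. Then Theorems 1 and 2 show that both the worst-case risk of the MLE and the minimax risk equal $v_n$, up to factors of $d$ and logarithms. On such sets, estimating the whole PMF is essentially no harder than avoiding the mass missed by the convex hull.

## 4. General Base Measures

Theorem 1 is derived from the following result. It applies to any density whose likelihood is at least that of $p$, so existence of a maximizer is not needed. Write $\chi^2(p_0,p)=\int_{p>0}(p_0-p)^2/p\,d\mu$.

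**Theorem 3.** *Let $P\in\mathcal P(\mu)$ have density $p$, let $n\ge2$, and let $X_1,\dots,X_n$ be independent with density $p_0\le\kappa p$. Choose $a\le b$ such that $\Pr\{\log p(X_1)\notin[a,b]\}\le n^{-2}$. With probability at least $1-2/n$, every $q\in\mathcal P(\mu)$ with*
$$\sum_i\log q(X_i)\ge\sum_i\log p(X_i),\qquad\max_i\log q(X_i)\le b$$
*satisfies*
$$h^2(q,p)\le C\chi^2(p_0,p)+C\kappa\,(b-a+1)\,d\log^4n\ \frac{D_n(P)}n.$$

The correctly specified case is $p_0=p$ and $\kappa=1$.

**Remark 4** (Infinite point sets). Let $S$ be countable, for example $\mathbb Z^d$, and let $p_0=p$. If $N$ points carry mass at least $1-n^{-2}/2$, we may take $a=-\log(2n^2N)$ and $b=0$. The upper restriction on $q$ is then automatic, and $\log(nN)$ takes the place of $\log(n|S|)$.

**Corollary 1.** *Let $\mu$ be Lebesgue measure on $\mathbb R^d$, let $n>d$, and let $\widehat p_n$ be the log-concave density MLE. Then*
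$$\sup_{p\in\mathcal P(\mu)}E\,h^2(\widehat p_n,p)\le Cd^2\log^5n\ M_n(\mu).$$

In fixed dimension, the results cited in Section 1.1 have fewer logarithms. The point of Corollary 1 is that the comparison is polynomial in $d$ and holds at every sample size for which the MLE exists. We have not optimized the powers of $\log n$, and we do not know whether the factors $d$ and $\log|S|$ in Theorem 1 are necessary.

## Appendix A. Proofs for Section 2

We use Assouad's and Fano's lemmas in their standard forms (Tsybakov (2009, Chapter 2)). We also use the following consequence of Bernstein's inequality and the union bound.

**Lemma 3.** *Let $\mathcal V$ be a finite class of functions bounded by one in absolute value, and let $H=\log(2n|\mathcal V|)$. With probability at least $1-1/n$, every $f\in\mathcal V$ satisfies*
$$|(\mathbb P_n-P_0)f|\le C\big\{(P_0f^2\,H/n)^{1/2}+H/n\big\}.$$

### A.1. Proof of Lemma 1

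Take $K$, $s$ and $U_1,\dots,U_J$ as in Definition 2, with $s\ge1/n$ and $P(K)>0$. Let $\nu=P_K$, and let $m$ attain the minimum in the definition of $D_n(P)$. Put $t=s/P(K)$, so that $\nu(U_j)\le t$ and $t\ge1/m$. It suffices to show that
$$\omega:=\nu\Big(\bigcup_jU_j\Big)\le Ct\{1+mM_m(\nu)\}\log(2J).\tag{A.1}$$
We may assume $t\le1/8$, and hence $m\ge8$. We may also assume $\omega\le1/2$. Otherwise, delete caps one at a time until this holds; the union then still has mass at least $3/8$.

*Private parts.* Let $N(x)$ be the number of caps containing $x$. For some $i\ge0$, the set $\{2^i\le N<2^{i+1}\}$ has mass at least $\omega/\log_2(2J)$. Keep each cap independently with probability $\pi=2^{-i-1}$. A point of that set lies in exactly one retained cap with probability $N\pi(1-\pi)^{N-1}\ge1/8$.

We can therefore fix a subfamily, to which $j$ refers from now on, with the following property. The sets $E_j$ of points lying in $U_j$ and in no other retained cap satisfy
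$$\sum_j\nu(E_j)\ge\frac{\omega}{8\log_2(2J)}.\tag{A.2}$$

*Slabs.* The distance $\ell_j(x)$ from $x$ to the complement of $U_j$ is continuous and convex, and $U_j=\{\ell_j>0\}$. Cut $(0,\infty)$ at the points where $y\mapsto\nu(0<\ell_j\le y)$ first reaches $i/m$, for integers $1\le i<m\nu(U_j)$. This partitions $(0,\infty)$ into at most $2mt+1\le3mt$ pieces. Each piece $I$ is either a single point, or an open interval with $\nu(\ell_j\in I)\le1/m$. Hence
$$\sum_I\max\{\nu(\ell_j\in I),1/m\}\le4t.$$
So there is a piece $I_j$ whose slab $T_j=\{\ell_j\in I_j\}$ satisfies
$$\nu(T_j\cap E_j)\ge\frac{\nu(E_j)}{4t}\max\{\nu(T_j),1/m\}.$$
Define $\tau_j\in(0,1]$ by $\tau_j^{-2}=\max\{m\nu(T_j),1\}$. Then $\tau_j=1$ if $I_j$ is an open interval, and in every case
$$\tau_j^2\nu(T_j)\le\frac1m,\qquad\delta_j:=\tau_j^2\nu(T_j\cap E_j)\ge\frac{\nu(E_j)}{4mt}.\tag{A.3}$$

*A hypercube.* For a binary vector $\sigma$, let $w_\sigma=\prod_j\theta_{j,\sigma_j}(\ell_j)$. Here $\theta_{j,\sigma_j}$ equals $1$ to the left of $I_j$, equals $1-\sigma_j\tau_j$ on $I_j$, and equals $0$ to the right of $I_j$.

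Each $\theta_{j,\sigma_j}$ is a pointwise limit of nonincreasing, upper semicontinuous, log-concave functions from $[0,\infty)$ to $[0,1]$. This is clear when it is the indicator of an interval. Otherwise $I_j=\{y_0\}$ and $\tau_j<1$, and we use $(1-\tau_j)^{(1+k(y-y_0))_+}1\{y\le y_0\}$ with $k\to\infty$. Thus $q_\sigma=w_\sigma^2/\nu w_\sigma^2$ lies in the $L_1(\nu)$ closure of $\mathcal P(\nu)$. The risk of any estimator is $L_1$-continuous in the true density, so this closure also has minimax risk $M_m(\nu)$.

In the rest of this proof, norms are in $L_2(\nu)$. Every $w_\sigma$ takes values in $[0,1]$ and equals one on a common set of mass at least $1/2$. For two such functions $w,w'$ with normalized squares $q,q'$, we have
$$\|\sqrt q-\sqrt{q'}\|\le\frac{2\|w-w'\|}{\|w\|}\le2\sqrt2\,\|w-w'\|.$$
Restriction to the common set gives $\big|\|w\|^{-1}-\|w'\|^{-1}\big|\le\sqrt2\,\|\sqrt q-\sqrt{q'}\|$, and hence $\|w-w'\|\le(1+\sqrt2)\|\sqrt q-\sqrt{q'}\|$. Therefore
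$$\tfrac1{12}\|w-w'\|^2\le h^2(q,q')\le4\|w-w'\|^2.$$

If $\sigma$ and $\sigma'$ differ in one coordinate, (A.3) gives $h^2(q_\sigma,q_{\sigma'})\le4/m$. The Hellinger affinity of the $m$-fold products is then at least $(1-4/m)^m\ge2^{-8}$. On $E_j$ all factors except the $j$th equal one, so for any $\sigma,\sigma'$,
$$h^2(q_\sigma,q_{\sigma'})\ge\tfrac1{12}\sum_j\delta_j1\{\sigma_j\ne\sigma'_j\}.$$

Now apply Assouad's argument. Replacing an estimator by the nearest $q_{\widehat\sigma}$ multiplies its loss by at most four. Under the uniform prior on $\sigma$, each $\widehat\sigma_j$ is wrong with probability at least $c$. Hence $M_m(\nu)\ge c\sum_j\delta_j$, and (A.2) and (A.3) give (A.1). $\square$

### A.2. Proof of Lemma 2

Assume $P(K)>0$, take $\nu$ and $m$ as above, and write $D=D_n(P)$, so that $M_m(\nu)\le D/m$. Let $\mathcal F$ be the convex class of concave functions $f:K\to[0,1]$, with the seminorm $|f|_\nu=(\operatorname{var}_\nu f)^{1/2}$.

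The densities $q_f=e^f/\nu e^f$ belong to $\mathcal P(\nu)$ and take values in $[e^{-1},e]$. Consequently,
$$h^2(q_f,q_{f'})\ge c|f-f'|_\nu^2,\qquad\mathrm{KL}(q_f,q_{f'})\le C|f-f'|_\nu^2.$$
The first bound holds because $h^2\ge c\,\nu\log^2(q_f/q_{f'})$. The second holds because the divergence is a weighted integral of the variance of $f-f'$ along the exponential family joining the two densities.

Suppose that $N\ge2$ members of $\mathcal F$ are $r/2$-separated and lie in a ball of radius $r$. By Fano's lemma,
$$M_m(\nu)\ge cr^2\Big(1-\frac{Cmr^2+\log2}{\log N}\Big).$$
For $r=r_0:=(C_0D/m)^{1/2}$, with $C_0$ a large universal constant, this forces $\log N\le CD$. The same bound holds for a ball of any radius $r\ge r_0$ centred in $\mathcal F$, because shrinking the configuration towards the centre keeps it in $\mathcal F$. This is the local entropy argument; see Yang and Barron (1999).

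Thus the part of $\mathcal F$ in each such ball is covered by $e^{CD}$ balls of half the radius, centred in $\mathcal F$. Starting from radius one and halving at most $C\log n$ times gives a cover of radius $r_0$. Rounding the mean $\nu f$ to a multiple of $m^{-1/2}$ turns it into an $L_2(\nu)$ cover of radius $Cr_0$ and size $\exp(CD\log n)$. In $L_2(P)$, the squared radius is at most $CP(K)D/m\le CD/n$. $\square$

### A.3. Proof of Proposition 1

We need the container lemma of Braverman et al. (2019, Theorem 2.6) for a general measure, and include a proof along their lines.

**Lemma 4.** *There is a family $\mathcal B$ of pairs $(A,U)$, with $\log(2|\mathcal B|)\le Cd\log n$, in which $A$ is Borel, $U$ is a cap and $P(U\setminus A)\le n^{-2}$. Every open halfspace $H$ satisfies $A\subset H\subset U$ for one of these pairs.*

*Proof.* Consider the sets $\{\max_i\ell_i>0>\min_i\ell_i\}$, where $\ell_1,\dots,\ell_{d+1}$ are affine functions. Their Vapnik–Chervonenkis (VC) dimension is bounded by a polynomial in $d$. By the $\epsilon$-net theorem (Blumer et al. (1989)), some set $Y$ of $N\le n^C$ points meets each of them that has mass above $n^{-2}$. Adding $d+1$ points, we may assume that $Y$ affinely spans $\mathbb R^d$.

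The hyperplanes $\{\ell:\ell(y)=0\}$, $y\in Y$, divide the $(d+1)$-dimensional space of affine functions into pointed polyhedral cones. Fix $\ell_F$ in the relative interior of each nonzero face $F$ of this arrangement. By barycentric subdivision, every $\ell\ne0$ is a combination, with strictly positive coefficients, of $\ell_{F_1},\dots,\ell_{F_k}$ for some chain $F_1\subset\dots\subset F_k$ with $k\le d+1$. There are at most $2N^d$ full-dimensional cones, and each face has at most $N$ facets. So there are at most $N^{Cd}$ chains.

For each chain, put
$$U=\{\max_i\ell_{F_i}>0\},\qquad A=U\cap\{\min_i\ell_{F_i}\ge0\}.$$
Then $U$ is a cap, and $A\subset\{\ell>0\}\subset U$ for every positive combination $\ell$. All the $\ell_{F_i}$ lie in one closed cone, so they never take opposite signs at a point of $Y$. Thus $U\setminus A$ misses $Y$ and has mass at most $n^{-2}$. $\square$

Fix a closed convex set $B$, and call $(A,U)\in\mathcal B$ *admissible* if $A\cap B=\emptyset$. Start from $K_0=\mathbb R^d$. At step $k$, choose an admissible pair $(A_k,U_k)$ maximizing the gain $P(K_{k-1}\cap U_k)$. If no gain exceeds $1/m$, stop. Otherwise put $K_k=K_{k-1}\setminus U_k$, which is closed and convex.

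The gains are nonincreasing and sum to at most one, so there are at most $m$ steps. Consider the $J$ steps whose gains lie in $(s/2,s]$, where $s=2^i/m$ and $i\ge1$. Let $K'$ be the current set just before the first of them. By maximality, each cap used in these steps meets $K'$ in mass at most $s$. If $J\ge1$, condition $W(m,D)$ gives
$$Js/2\le Ds\log(2m).$$
Summing over the at most $C\log n$ values of $i$ shows that there are at most $CD\log^2n$ steps in all.

Let $K$ be the final set, and define
$$B^+=\mathbb R^d\setminus\bigcup_kA_k,\qquad B^-=K\setminus\bigcup\{U:(A,U)\in\mathcal B,\ P(K\cap U)\le1/m\}.$$
Admissibility gives $B\subset B^+$. If $x\in K\setminus B$, then $x$ lies in an open halfspace disjoint from $B$. The pair attached to this halfspace is admissible, so its cap has gain at most $1/m$, and $x\notin B^-$. Hence $B^-\subset B$, and $B^-$ is closed and convex.

Since $B^+\setminus K\subset\bigcup_k(U_k\setminus A_k)$, a second use of $W(m,D)$ gives
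$$P(B^+\setminus B^-)\le mn^{-2}+Dm^{-1}\log(2|\mathcal B|)\le CDd\,m^{-1}\log n.$$
Both sets are determined by the sequence of chosen pairs. The number of such sequences is at most $(|\mathcal B|+1)^{CD\log^2n}\le\exp(CDd\log^3n)$. $\square$

### A.4. Proof of Proposition 2

*Brackets and a net.* By Lemma 1 and Proposition 1, the closed convex sets have $e^{Cn\Delta}$ brackets of mass at most $C\Delta$. Taking unions, the same holds for the class $\mathcal E$ of unions of two closed convex sets.

Let $\varphi$ be concave, and let $(B^-,B^+)$ bracket $\{\varphi\ge0\}$. The function $[\varphi]$ is concave on $B^-$ and vanishes outside $B^+$. Apply Lemma 2 to each possible $B^-$, and use $[\varphi_1\vee\varphi_2]=[\varphi_1]\vee[\varphi_2]$. We obtain a class $\mathcal N$ of at most $e^{Cn\Delta}$ functions with values in $[0,1]$, such that each $g\in\mathcal G$ is within $L_2(P)$ distance $C\sqrt\Delta$ of a member of $\mathcal N$.

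Write $Z=\mathbb P_n-P_0$. Apply Lemma 3 to all functions $f=\frac12(u_1+u_2)-u_3$, where each $u_i$ is a member of $\mathcal N$ or the indicator of an endpoint of a bracket for $\mathcal E$. With probability at least $1-1/n$, all of them satisfy
$$|Zf|\le C\big(\sqrt{\kappa\Delta}\,\|f\|+\Delta\big)\le C\kappa(\|f\|^2+\Delta).\tag{A.4}$$
We work on this event.

*Halving.* Let $g=[\psi]$ with $\psi=\varphi_1\vee\varphi_2$. For $k\ge0$ and $0\le j<2^k$, put $g_{k,j}=[2^k\psi-j]$. These functions belong to $\mathcal G$. The identity $[t]=\frac12([2t]+[2t-1])$ gives
$$g_{k,j}=\tfrac12(g_{k+1,2j}+g_{k+1,2j+1}),\qquad g=2^{-k}\sum_jg_{k,j}.$$
Choose $u_{k,j}\in\mathcal N$ within $C\sqrt\Delta$ of $g_{k,j}$, and let $\bar u_k=2^{-k}\sum_ju_{k,j}$. Then $\bar u_{k+1}-\bar u_k$ is the average over $j$ of the functions
$$\tfrac12(u_{k+1,2j}+u_{k+1,2j+1})-u_{k,j},$$
each of which has norm at most $C\sqrt\Delta$. By (A.4),
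$$|Z(\bar u_{k+1}-\bar u_k)|\le C\kappa\Delta\qquad\text{for every }k.\tag{A.5}$$

*The last stage.* Let $r=\lceil\log_2n\rceil$ and $E_j=\{2^r\psi\ge j+1\}\in\mathcal E$, with bracket $(E_j^-,E_j^+)$. The functions $e_j=g_{r,j}-1_{E_j}$ take values in $[0,1]$ and are nonzero on disjoint sets, so $\sum_je_j\le1$. Write
$$g-\bar u_r=2^{-r}\sum_je_j+2^{-r}\sum_j1_{E_j\setminus E_j^-}+2^{-r}\sum_j(1_{E_j^-}-u_{r,j}).$$

The first term lies between $0$ and $1/n\le\Delta$. For the second, (A.4) gives
$$|Z1_{E_j\setminus E_j^-}|\le(\mathbb P_n+P_0)(E_j^+\setminus E_j^-)\le C\kappa\Delta.$$
For the third, $\|1_{E_j^-}-u_{r,j}\|^2\le C(\Delta+Pe_j)$, whose average over $j$ is at most $C\Delta$, and (A.4) applies again. Hence $|Z(g-\bar u_r)|\le C\kappa\Delta$.

Adding (A.5) over $k<r$, we obtain $|Z(g-u)|\le C\kappa\Delta\log n$, where $u=u_{0,0}$. Let $u'$ correspond to $g'$ in the same way. Then $\|u-u'\|\le\|g-g'\|+C\sqrt\Delta$, and the first inequality in (A.4), applied to $u-u'$, completes the proof. $\square$

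## Appendix B. Proofs for Sections 3 and 4

### B.1. Proof of Theorem 3

Since $h^2\le1$ and $D_n(P)\ge1$, the bound is trivial unless $n\ge\max(8,d)$. We work on the event of Proposition 2, intersected with the event that all $\log p(X_i)$ lie in $[a,b]$. This has probability at least $1-2/n$.

Let $h=h(q,p)$, $\varphi=\log p$ and $\psi=\log q\vee(\varphi-2)$. On $\{p>0\}$, define
$$\gamma=\psi-\varphi=\max\{\log(q/p),-2\},\qquad\rho=\sqrt{q/p}-1.$$
Elementary inequalities give $\gamma\le2\rho$ and $|\gamma|\le4|\rho|$. Also $P\rho=-h^2$ and $\|\rho\|^2\le2h^2$. By the Cauchy–Schwarz inequality, with $\chi=\{\chi^2(p_0,p)\}^{1/2}$,
$$P_0\rho\le-h^2+\sqrt2\,\chi h.$$

Let $L=\lceil b-a\rceil+2$ and $a_j=a-2+j$, and put
$$f_j=[\psi-a_j]-[\varphi-a_j],\qquad f=\sum_{j=0}^{L-1}f_j.$$
Thus $f$ is the difference between $\psi$ and $\varphi$ after both are clipped to $[a-2,a-2+L]$.

At the observations neither function is clipped, so $\mathbb P_nf=\mathbb P_n\gamma\ge0$. Wherever $\varphi\in[a,b]$, we have $\psi\ge a-2$ and therefore $f\le\gamma\le2\rho$. Elsewhere on $\{p>0\}$, $f\le L\le2\rho+L+2$. Hence $P_0f\le2P_0\rho+(L+2)n^{-2}$, and
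$$2h^2\le(\mathbb P_n-P_0)f+2\sqrt2\,\chi h+(L+2)n^{-2}.\tag{B.1}$$

Each $f_j$ is a difference of two members of $\mathcal G$. At any point the $f_j$ have the same sign, so $\sum_jf_j^2\le f^2\le\gamma^2$ on $\{p>0\}$. It follows that
$$\sum_j\|f_j\|\le\sqrt L\,\|\gamma\|\le C\sqrt L\,h.$$
Proposition 2 and (B.1) now give
$$h^2\le Ch\big(\chi+\sqrt{\kappa L\Delta}\big)+C\kappa L\Delta\log n.$$
Solving this inequality for $h$ proves the theorem. $\square$

### B.2. Proof of Theorem 1

If $P$ is a point mass, then $\widehat p_n=p$. Otherwise, choose two support points with no other support point on the segment between them. Every distribution on these two points belongs to $\mathcal P(P)$, so $M_n(P)\ge c/n$. By (2.1), $D_n(P)/n\le CM_n(P)$.

Apply Theorem 3 with $p_0=p$, $\kappa=1$, $a=-\log(n^2|S|)$ and $b=0$. The points with $p<e^a$ carry mass at most $n^{-2}$, and $\widehat p_n\le1$, so its conditions hold. The exceptional event adds at most $2/n$ to the risk. This proves the first claim, and the second follows from $M_n(P)\le M_n(S)$. $\square$

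### B.3. Proof of Theorem 2

The MLE vanishes outside the convex hull of the data. So $h^2(\widehat p_n,p)$ is at least half the mass of $p$ outside the hull, which gives the lower bound.

Let $V=\max_{m\le n}\sqrt m\,v_m$. The uniform distribution on two neighbouring points shows that $V\ge v_1\ge1/2$. The upper bound is therefore trivial unless $n\ge\max(8,d)$.

*Caps.* We claim that each $P\in\mathcal P(S)$ satisfies $W(m,16V\sqrt m)$ for $1\le m\le n$. Take $K$, $s$ and $U_j$ as in Definition 2. We may assume $P(K)>2s$, so that $k=\lfloor P(K)/s\rfloor$ lies in $[2,m]$.

A point of $U_j$ is outside the convex hull of $k$ draws from $P_K$ whenever none of the draws falls in $U_j$. This happens with probability at least $(1-1/k)^k\ge1/4$. Since $P_K\in\mathcal P(S)$,
$$P\Big(K\cap\bigcup_jU_j\Big)\le4P(K)v_k\le4(k+1)sVk^{-1/2}\le6sV\sqrt m,$$
which proves the claim.

*Chaining.* Apply Proposition 1 with $m=2^i$, for $0\le i\le r=\lfloor\log_2n\rfloor$. For a closed convex set $B$, let $B_i$ be its lower bracket at stage $i$, and put $B_{-1}=\emptyset$. The function $1_{B_i}-1_{B_{i-1}}$ has second moment at most $CVd\,2^{-i/2}\log n$. As $B$ varies, it ranges over at most $\exp(CVd\,2^{i/2}\log^3n)$ functions.

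Use Lemma 3 at each stage, and once more for the indicators of $B^+\setminus B^-$ at stage $r$. With probability at least $1-(r+2)/n$,
$$\sup_B|(\mathbb P_n-P)(B)|\le CVd\sum_{i=0}^r\Big(\frac{\log^2n}{\sqrt n}+\frac{2^{i/2}\log^3n}{n}\Big)+\frac{CVd\log^3n}{\sqrt n}\le\frac{CVd\log^3n}{\sqrt n}.$$

*Conclusion.* Take $a$ and $b$ as in Section B.2. With probability at least $1-1/n$, inequality (B.1) holds for $q=\widehat p_n$, with $P_0=P$ and $\chi=0$. The function $f$ there satisfies
$$f=\int_{a-2}^{a-2+L}\big(1\{\psi\ge t\}-1\{\varphi\ge t\}\big)\,dt.$$
Each set $\{\psi\ge t\}$ is a union $B\cup B'$ of closed convex sets, and $1_{B\cup B'}=1_B+1_{B'}-1_{B\cap B'}$. Hence
$$|(\mathbb P_n-P)f|\le4L\sup_B|(\mathbb P_n-P)(B)|,$$
where $L\le C\log(n|S|)$. The exceptional events add at most $Cn^{-1}\log n$ to the risk, and the upper bound follows. $\square$

### B.4. Proof of Corollary 1

The MLE exists almost surely for $n>d$ (Cule, Samworth and Stewart (2010)). Comparing two Gaussian distributions gives $M_n(\mu)\ge c/n$. We may therefore assume $n\ge C_0(d^2+\log n)$, with $C_0$ a large universal constant. By affine equivariance, we may also assume $\max p=p(0)=1$.

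Concavity gives $\sqrt{p(x)}\le p(x/2)$, so $\int\sqrt p\le2^d$. With $a=-2\log(2^dn^2)$, it follows that $P(\log p<a)\le2^de^{a/2}=n^{-2}$.

Ellipsoids have VC dimension at most $Cd^2$. Hence, with probability at least $1-2/n$, all $\log p(X_i)$ are at least $a$, and every ellipsoid containing half of the sample has $P$-mass at least $1/4$. Such an ellipsoid also has volume at least $1/4$, since $p\le1$.

On this event, let $\beta=\max\log\widehat p_n$, and suppose $\beta\ge0$. The sample mean of $\log\widehat p_n$ is at least $a$, so the convex body $B=\{\log\widehat p_n\ge2a-\beta\}$ contains at least half of the sample. By John's theorem, $\operatorname{vol}(B)\ge d^{-d}/4$.

Shrinking $B$ towards a mode of $\widehat p_n$ by the factor $\{2(\beta-a)\}^{-1}$ gives a set on which $\log\widehat p_n\ge\beta-1$. Since $\widehat p_n$ integrates to one,
$$e^{\beta-1}\le4d^d\{2(\beta-a)\}^d.$$
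As $|a|\le Cd\log n$, this implies $\beta\le Cd\log n$.

Apply Theorem 3 with $p_0=p$ and $b=Cd\log n$, and use (2.1). The exceptional events add at most $4/n\le CM_n(\mu)$ to the risk. $\square$

## References

Balabdaoui, F., Jankowski, H., Rufibach, K. and Pavlides, M. (2013). Asymptotics of the discrete log-concave maximum likelihood estimator and related applications. *J. R. Stat. Soc. Ser. B* **75**, 769–790.

Bárány, I., Fradelizi, M., Goaoc, X., Hubard, A. and Rote, G. (2020). Random polytopes and the wet part for arbitrary probability distributions. *Ann. H. Lebesgue* **3**, 701–715.

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35**, 274–291.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97**, 113–150.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* **36**, 929–965.

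Braverman, M., Kol, G., Moran, S. and Saxena, R. R. (2019). Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547.

Carpenter, T., Diakonikolas, I., Sidiropoulos, A. and Stewart, A. (2018). Near-optimal sample complexity bounds for maximum likelihood estimation of multivariate log-concave densities. arXiv:1802.10575.

Cule, M., Samworth, R. and Stewart, M. (2010). Maximum likelihood estimation of a multidimensional log-concave density. *J. R. Stat. Soc. Ser. B* **72**, 545–607.

Demaine, E. D., Feige, U., Hajiaghayi, M. and Salavatipour, M. R. (2008). Combination can be hard: Approximability of the unique coverage problem. *SIAM J. Comput.* **38**, 1464–1483.

Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* **49**, 2642–2671.

Jankowski, H. and Tian, Y. H. (2018). Estimating a discrete log-concave distribution in higher dimensions. *Statist. Sinica* **28**, 2697–2712.

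Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44**, 2756–2779.

Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* **41**, 167–172.

Kur, G., Dagan, Y. and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

Marsiglietti, A. and Melbourne, J. (2020). Geometric and functional inequalities for log-concave probability sequences. arXiv:2004.12005.

Pafis, M. (2026). Economic cap coverings for log-concave measures. arXiv:2611.29013.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339–362.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27**, 1564–1599.
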